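# When Does Conservatism Intensify Treatment? Verifiable Conditions for Ambiguous POMDPs with Monotone Learning

Claude

*Autonomous unpublished manuscript*

Boloori, Saghafian, Chakkera and Cook use an ambiguous partially observable Markov decision process (APOMDP) to ask whether a more conservative physician prescribes more intensive medication. The hypotheses of their theorem involve the solution of the APOMDP. We answer the question from the model's data instead. We assume a finite horizon, totally ordered hidden states, and best and worst models that depend on neither the belief nor the conservatism level. We also assume that beliefs and test results respond monotonically to the prior and to the doses. In this class, a system of inequalities that can be checked in polynomial time makes the optimal regimen monotone in both conservatism and belief, at every visit, and bounds the strength of the effect from below. When survival does not depend on the state or the dose, we obtain a closed-form threshold that is best possible in the worst case. An example shows that monotone updating in the dose cannot be dropped.

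*Key words:* ambiguous POMDP; conservatism level; monotone comparative statics; likelihood ratio order; drug intensification

## 1. Introduction

High doses of tacrolimus protect a transplanted kidney, but they also promote diabetes. The physician sees the patient's condition through imperfect tests and knows neither risk precisely. Boloori et al. (2018) model this problem as an APOMDP, in which a conservatism level $\lambda$ weighs the worst model in a "cloud" against the best one. Their Theorem 1 gives conditions under which the optimal regimen is monotone in $\lambda$.¹ Three issues remain.

**Endogenous Hypotheses.** The theorem assumes that comparable regimens have equal worst-case continuation values. It also restricts how the best-case model changes with $\lambda$. Both assumptions concern the optimal value function.

**Strict Effects.** Its Condition 3(i) is an entrywise inequality between two distributions of the next observation. Both distributions sum to one, so they are equal. Suppose the test matrix is common to all actions and models and has linearly independent rows. Then comparable regimens have the same best-case transition matrix, and hence the same best-case continuation value. Their worst-case values agree by assumption, so their ranking does not depend on $\lambda$.

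**Re-Optimization.** Today's dose changes tomorrow's belief, which changes later doses and the ambiguity they carry. This indirect effect can outweigh the direct one even if the dose barely changes the transition probabilities (Proposition 2(ii)).

We address these issues for APOMDPs with fixed extreme models and monotone learning (Conditions 1 and 2 below). Our contributions are as follows.

1. Theorem 1 proves monotonicity in conservatism and in belief under inequalities that are computed without solving the APOMDP. It allows any number of ordered hidden states, several drugs, and absorbing risks that depend on the doses. It needs neither equal worst-case values nor monotone rewards.
2. The proof shows that, in this class, re-optimizing later doses can only reinforce complementarity. It therefore suffices to check inequalities in which the future treatment plan is held fixed.
3. When survival is independent of state and dose, Theorem 2 gives a sharp threshold for the reduction in ambiguity that guarantees intensification. Proposition 2 shows in what sense the inequalities are necessary.
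4. We give instances in which the optimal dose changes with $\lambda$ exactly once, for every belief and every visit.

Section 2 reviews related work and §3 describes the model. Section 4 states the results, §5 gives examples, and §6 concludes. The proofs are in Appendix A.

¹ All statements about that paper refer to its version of January 31, 2018. A journal version appeared in 2020.

## 2. Related Studies

Three groups of studies are relevant.

**Studies on Treatment under Ambiguity.** In a static model, Berger et al. (2013) show that ambiguity aversion encourages treatment when the diagnosis is ambiguous and discourages it when efficacy is ambiguous. Fujii and Hashidate (2026) study the resulting threshold when a test precedes the decision. Both papers concern a single treatment decision.

**Studies on Ambiguous and Structured POMDPs.** Saghafian (2018) introduced APOMDPs and belief-independent worst-case models. The closest work to ours is Boloori et al. (2018). Their hypotheses and ours are not nested, since we also require a fixed best model. Likelihood ratio methods for POMDPs go back to Albright (1979) and Lovejoy (1987). Krishnamurthy and Pareek (2015) use copositivity to order Bayesian updates across actions, and our Proposition 1(ii) adapts their test. That paper and Krishnamurthy (2018) bound the optimal policy by myopic policies. We also use the representation of values by plans, due to Smallwood and Sondik (1973).

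**Studies on Monotone Comparative Statics.** We rely on the lattice theorems of Topkis (1998). Light (2021) compares current and future decisions across fully observed Markov decision processes, and Corollary 1 is a comparison of that kind. The use of dose costs in Proposition 2 follows Milgrom and Shannon (1994). The idea that further adjustment reinforces an initial response is the Le Chatelier principle (Milgrom and Roberts 1996). Lemma 1 gives a form of it that needs only a monotone maximizer, so it can be applied through a Bayesian filter.

## 3. The Ambiguous POMDP Approach

### 3.1. The Problem Setting

At each visit, a decision maker (DM) chooses a dose of each drug. The patient then either leaves the process, through death or organ rejection, or moves to a new hidden state and is tested. The DM holds several models of these events and evaluates a regimen by a weighted average of its worst and best values.

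### 3.2. The Elements of the APOMDP Approach

Beliefs are row vectors and rewards are column vectors. We write $\mathbf 1$ for the all-ones column.

**Epochs and states:** Decisions are taken at $n=1,\dots,N-1$, with discount factor $\beta\in(0,1]$. The hidden states are $S=\{1,\dots,d\}$, and we think of larger states as sicker. The belief concentrated on $s$ is $e_s$. Test results form a finite, totally ordered set $O$.

**Actions:** The set $A$ is a product of finite integer intervals, one for each drug, ordered coordinatewise. We write $a^{+i}$ for $a$ with coordinate $i$ raised by one, and $\Delta_if(a)=f(a^{+i})-f(a)$ when $a^{+i}\in A$. With a single drug we omit $i$.

**Cloud of models:** For each action $a$ and each model $m$ in a finite cloud, $P^{a,m}$ is a substochastic $d\times d$ matrix with nonzero rows. The missing mass is the probability of leaving the process. The test matrix $Q^{a,m}=[q^{a,m}(o|s)]$ is stochastic, with positive entries. Put $K^{a,m}_o=P^{a,m}\operatorname{diag}(q^{a,m}(o|\cdot))$. These matrices may depend on $n$.

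**Rewards:** The terminal reward is $R\in\mathbb R^d$. The reward $r_n(s,a,m)$ is any real number. It includes the expected discounted lump sum paid on leaving, which is why it may depend on $m$.

Extend value functions to nonnegative vectors by positive homogeneity. For $\lambda\in[0,1]$, the optimality equations are $V_N(b,\lambda)=bR$ and

$$J_n(b,a,m,\lambda)=b\,r_n(\cdot,a,m)+\beta\sum_oV_{n+1}(bK_o^{a,m},\lambda),\tag{1}$$

$$U_n(b,a,\lambda)=\lambda\min_mJ_n(b,a,m,\lambda)+(1-\lambda)\max_mJ_n(b,a,m,\lambda),\qquad V_n=\max_aU_n.\tag{2}$$

We denote the set of optimal actions by $A_n^*$.

**Order on beliefs:** For vectors $x,\hat x$, let $\langle x,\hat x\rangle=(x_k\hat x_l-x_l\hat x_k)_{k<l}$. The likelihood ratio order on nonzero nonnegative vectors is defined by $x\preceq\hat x$ if $\langle x,\hat x\rangle\ge0$. On beliefs it is a partial order that implies first-order stochastic dominance. If $x\preceq\hat x$, the segment from $x$ to $\hat x$ is nondecreasing. A nonnegative matrix is $TP_2$ if its second-order minors are nonnegative. Multiplication by such a matrix with nonzero rows preserves $\preceq$, by the Cauchy–Binet formula.

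## 4. Structural Results

**Extreme Models and Monotone Learning.** Two conditions define our class of problems. Proposition 1 gives finite sufficient tests for both.

**Condition 1 (Fixed Extreme Models).** For each $n<N$ and $a$, one model maximizes $J_n(b,a,\cdot,\lambda)$ for all $(b,\lambda)$, and one model minimizes it for all $(b,\lambda)$.

Label these two models $z=0,1$, using one of the following conventions throughout:

- **Labeling I:** $z=1$ is the worst model, and $\mu=\lambda$.
- **Labeling II:** $z=1$ is the best model, and $\mu=1-\lambda$.

We now use $\mu$ as the argument in place of $\lambda$. Equation (2) becomes

$$U_n(b,a,\mu)=(1-\mu)J_n(b,a,0,\mu)+\mu J_n(b,a,1,\mu).\tag{3}$$

Extend $r_n$, $K_o$ and $P=\sum_oK_o$ to $(a,z)\in\operatorname{conv}A\times[0,1]$ by multilinear interpolation on unit cells. Let $B(b,a,z,o)$ be the normalization of $bK_o^{a,z}$.

**Condition 2 (Monotone Learning).** In every period, for $z\in\{0,1\}$ and $a\in\operatorname{conv}A$:

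(i) the posterior $B(b,a,z,o)$ is nondecreasing in $(b,a,o)$;

(ii) the distribution of the test result given survival, $(bK_o^{a,z}\mathbf 1/bP^{a,z}\mathbf 1)_o$, is stochastically nondecreasing in $(b,a)$.

We call the cloud *aligned* if (i) holds for all $z\in[0,1]$ and $B$ is also nondecreasing in $z$. Alignment is optional, but it makes Condition 3 easier to satisfy.

Condition 2 says that, among surviving patients, a higher dose shifts the hidden state upward. This describes a diabetogenic drug, which may at the same time lower the risk of rejection. The order of any drug's doses can be reversed before the conditions are checked.

**Bounds for the Value Function.** For an array $\psi=(\psi_o)_{o\in O}$ of continuation vectors, define

$$F_n^\psi(s,a,m)=r_n(s,a,m)+\beta\sum_o(K_o^{a,m}\psi_o)(s).$$

Let $\ell_N=u_N=R$, and choose vectors $\ell_n,u_n$ such that, for all $a$ and $m$,

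$$\ell_n\le r_n(\cdot,a,m)+\beta P^{a,m}\ell_{n+1},\qquad u_n\ge r_n(\cdot,a,m)+\beta P^{a,m}u_{n+1}.\tag{4}$$

Let $\Psi_n$ be the box of arrays with $\ell_{n+1}\le\psi_o\le u_{n+1}$ for every $o$.

We next bound the sensitivity of the value to $\mu$ by a vector $c_n$ and a compact interval $I_n$. Start from $c_N=0$ and $I_N=\{0\}$. Let $\mathcal E_n$ consist of the functions

$$E(s,a)=F_n^{\psi^1}(s,a,1)-F_n^{\psi^0}(s,a,0),\qquad\psi^0,\psi^1\in\Psi_n,$$

restricted to $\psi^0=\psi^1$ if the cloud is aligned. Let $\mathcal C_n$ consist of the functions

$$C(s,a)=E(s,a)+\beta\big[P^{a,z}(c_{n+1}+\theta\mathbf 1)\big](s),\qquad E\in\mathcal E_n,\ z\in\{0,1\},\ \theta\in I_{n+1}.\tag{5}$$

Choose $c_n$ and $I_n$ so that, for all $C\in\mathcal C_n$ and $a\in A$,

$$C(\cdot,a)-c_n\ \text{ is nondecreasing in }s\text{ and takes its values in }I_n.\tag{6}$$

Such bounds always exist. The *default bounds* take coordinatewise extrema in (4), set $c_n(1)=0$ and

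$$c_n(s+1)-c_n(s)=\min_{C,a}\,[C(s+1,a)-C(s,a)],$$

and use the smallest possible $I_n$.

**Effect of the DM's Conservatism Level on Drug Intensification.** Under Labeling I, $-E$ measures the loss from the current period's ambiguity, and the second term of (5) accounts for later periods.

**Condition 3 (Complementarity).** For every $n<N$:

(i) for all $\psi\in\Psi_n$, $z\in\{0,1\}$ and $i$, the gain $\Delta_iF_n^\psi(s,a,z)$ is nondecreasing in $s$ and in each $a_j$ with $j\ne i$;

(ii) $\gamma_n:=\min_{C\in\mathcal C_n,\,s,\,a,\,i}\Delta_iC(s,a)\ge0$.

**Theorem 1 (Effect of $\lambda$ on Drug Intensification).** *Suppose Conditions 1–3 hold for one labeling and some bounds satisfying (4) and (6). Let $n<N$, $b\preceq\hat b$ and $\mu\le\hat\mu$. Then, for all $a$ and $i$,*

$$\Delta_iU_n(\hat b,a,\hat\mu)-\Delta_iU_n(b,a,\mu)\ge\gamma_n(\hat\mu-\mu).\tag{7}$$

*Moreover, if $a\in A_n^*(b,\mu)$ and $\hat a\in A_n^*(\hat b,\hat\mu)$, then*

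$$a\wedge\hat a\in A_n^*(b,\mu)\quad\text{and}\quad a\vee\hat a\in A_n^*(\hat b,\hat\mu).\tag{8}$$

*In particular, least and greatest optimal regimens exist and are nondecreasing in the belief. They are nondecreasing in $\lambda$ under Labeling I and nonincreasing in $\lambda$ under Labeling II.*

Thus each dose can be chosen by thresholds in $\lambda$, and the thresholds are monotone in the belief. The monotonicity in belief also gives a conclusion of the type in Theorem 2 of Boloori et al. (2018), without their condition on the optimal $\psi$-vectors. The comparison extends to the whole course of treatment.

**Corollary 1 (Ordered Courses of Treatment).** *Assume the hypotheses of Theorem 1. Two DMs with $\mu\le\hat\mu$ start from the same belief and use their greatest optimal regimens. Suppose a fixed sequence of models $z_n\in\{0,1\}$ generates the data and is used by both for updating. Then the two processes can be coupled so that $a_n\le\hat a_n$ at every visit that both reach.*

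**Verification of the Conditions.** The following tests use only the model's data. A matrix $\tilde Q$ is a *garbling* of $Q$ if $\tilde Q=QW$ for some stochastic matrix $W$.

**Proposition 1 (Finite Tests).**

*(i) Condition 1 holds if, for each $n$ and $a$, there are models $\underline m,\overline m$ with one of the following properties:*

- *(a) $F_n^\psi(s,a,\underline m)\le F_n^\psi(s,a,m)\le F_n^\psi(s,a,\overline m)$ for all $s$, $m$ and $\psi\in\Psi_n$.*
- *(b) Transitions and rewards do not depend on $m$, each $Q^{a,m}$ is a garbling of $Q^{a,\overline m}$, and $Q^{a,\underline m}$ is a garbling of each $Q^{a,m}$.*

*(ii) Let the test matrix be $TP_2$ and common to all actions and models. For $y=(s,a,z)\in S\times A\times\{0,1\}$, let $p(y)$ be row $s$ of $P^{a,z}$. Suppose that, in every period,*

$$\langle p(y),p(\hat y^{+j})\rangle+\langle p(\hat y),p(y^{+j})\rangle\ge0\tag{9}$$

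*for every coordinate $j$ and all $y,\hat y$ that share a nonmaximal $j$th coordinate. Then Condition 2 holds and the cloud is aligned.*

*(iii) Given the labeling and whether the cloud is aligned, one can compute the default bounds and check (a), (9) and Condition 3 with a number of arithmetic operations polynomial in $N$, $d$, $|A|$, $|O|$ and the size of the cloud.*

**An Exact Threshold.** Suppose the survival probability $(P^{a,z}\mathbf 1)(s)$ does not depend on $(s,a)$. Put $M(s,a,z)=\sum_jjP^{a,z}(s,j)$. Let $\gamma,w,\delta,\rho\ge0$ satisfy, in every period and for every $E\in\mathcal E_n$,

$$\begin{aligned}\Delta_iE&\ge\gamma,& E(s,a)-E(s+1,a)&\le w,\\ \Delta_iM&\le\delta,& M(s+1,a,z)-M(s,a,z)&\le\rho.\end{aligned}\tag{10}$$

Under Labeling I, one more dose level removes at least $\gamma$ of the current ambiguity loss, and one more level of sickness adds at most $w$. The constants $\delta$ and $\rho$ bound the side effect of a dose and the persistence of sickness.

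**Theorem 2 (Sharp Threshold).** *Let $N\ge3$. Consider the APOMDPs that satisfy Conditions 1, 2 and 3(i), have survival independent of $(s,a)$, and satisfy (10).*

*(i) All of them satisfy (8) in every period if*

$$\gamma\ \ge\ \beta\delta w\sum_{k=0}^{N-3}(\beta\rho)^k.\tag{11}$$

*(ii) If (11) fails and $\rho+\delta<1$, then one of them has two states, one drug, and an optimal first dose that strictly decreases as $\mu$ crosses $1/2$.*

When $\beta\rho<1$, the inequality $\gamma(1-\beta\rho)\ge\beta\delta w$ implies (11) for every $N$. It says that the ambiguity removed today covers the discounted ambiguity that the side effect creates later.

**Necessity of the Conditions.** A *dose cost* is a function $\sum_i\kappa_i(a_i)$, of either sign, subtracted from the current reward.

**Proposition 2 (Necessity).**

*(i) Assume Conditions 1 and 2, an aligned cloud, and a common test matrix. Suppose Condition 3 fails in period $n$. Then (8) fails in that period for some dose cost when, in (1) and (3), $V_{n+1}(b,\mu)$ is replaced by*

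$$b\big[v+(\mu-z)(c_{n+1}+\theta\mathbf 1)\big]$$

*for suitable $\ell_{n+1}\le v\le u_{n+1}$, $\theta\in I_{n+1}$ and $z\in\{0,1\}$. For $n=N-1$ this is the true continuation value. Hence Condition 3 in that period is necessary and sufficient for (8) to hold there under all dose costs.*

*(ii) Theorem 1 is false if monotonicity in $a$ is deleted from Condition 2. This remains so when every $\gamma_n$ is positive and the dose has an arbitrarily small effect on the transition probabilities.*

## 5. Numerical Experiments

The following instances are illustrative and are not fitted to clinical data. Both use Labeling I, one drug with doses $a\in\{0,1\}$, two models $z\in\{0,1\}$, and any common $TP_2$ test with positive entries. With a common test, $F_n^\psi$ depends on $\psi$ only through the averages $v_s=\sum_oq(o|s)\psi_o(s)$, which lie in $[\ell_{n+1}(s),u_{n+1}(s)]$.

### 5.1. Rejection versus Diabetes

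Let $N=12$ and $\beta=1$. State 1 is nondiabetic and state 2 is diabetic. The probabilities of rejection and of diabetes onset are

$$h=0.01+0.01z(1-a),\qquad\nu=0.01+0.02(a+z),\qquad P^{a,z}=\begin{pmatrix}1-h-\nu&\nu\\0&1-h\end{pmatrix}.$$

The monthly rewards in the two states are $1-0.1a$ and $0.7-0.1a$. The terminal rewards are $100$ and $70$, and rejection pays zero.

We first check (9). It is immediate for the state coordinate, and for two rows of state 2. Write $\alpha=1-h-\nu$. For two rows of state 1, it holds because $\alpha$ falls and $\nu$ rises in both $a$ and $z$. For one row of each state, it requires that the factor by which $\alpha$ changes be at most the factor by which $1-h$ changes. Raising $a$ lowers $\alpha$ and does not lower $1-h$. Raising $z$ multiplies $\alpha$ by at most $94/96$ and $1-h$ by at least $98/99$. So (9) holds.

The vectors $u_n=R$ and $\ell_n=R-(12-n)(2,1)^\top$ satisfy (4). Hence $v_1\in[80,100]$ and $v_2\in[60,70]$, and

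$$E(s,a)=-0.01(1-a)v_s-0.02(v_1-v_2)\mathbb 1\{s=1\}.$$

This lies in $[-1.8,0]$ and is nondecreasing in $s$. Thus Condition 1 holds, and (6) holds with $c_n=0$ and $I_n=[-1.8(12-n),0]$. Finally,

$$\Delta F_n^\psi=-0.1+0.01zv_s-0.02(v_1-v_2)\mathbb 1\{s=1\},\qquad\Delta C=0.01(v_s+z\theta)\ge0.42.$$

The first expression is nondecreasing in $s$, so Condition 3 holds.

That expression is at most $-0.1$ when $z=0$ and at least $0.1$ when $z=1$. The same bounds hold for $\Delta J_n$, because $J_n$ is a maximum of the functions $bF_n^\psi$ over a set of arrays that does not depend on $a$. By (7) and continuity in $\lambda$, **every belief and visit has a unique switching level $\lambda_n^*(b)\in(0,1)$**. The low dose is optimal below it and the high dose above it. This level is nonincreasing in the probability of diabetes.

### 5.2. Any Number of Hidden States

Fix $d\ge2$ and $N$. Let $P^\circ$ be stochastic, with positive entries and positive second-order minors, and let $R$ be strictly decreasing. Then each vector $v^{(n)}=(\beta P^\circ)^{N-n}R$ is strictly decreasing. Choose an increasing function $k$ with

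$$0<k(s)<\beta\min_n\big(v^{(n)}_1-v^{(n)}_d\big).$$

Let $r_n(s,a,z)=\varepsilon ak(s)$, and obtain $P^{a,z}$ by adding $\varepsilon\max(a,z)(e_d-e_1)$ to every row of $P^\circ$.

For the coordinates $a$ and $z$, (9) holds because $\langle x,e_d-e_1\rangle\ge0$ for all $x\ge0$. For the state coordinate, it holds for small $\varepsilon$ by continuity. The default bounds $\ell_n,u_n$ tend to $v^{(n)}$ as $\varepsilon\to0$. Moreover,

$$E=-\varepsilon\beta(1-a)(v_1-v_d),\qquad\Delta F_n^\psi=\varepsilon\big[k(s)-\beta(1-z)(v_1-v_d)\big].$$

For small $\varepsilon>0$, Conditions 1–3 therefore hold with $c_n=0$ and $\gamma_n>0$. Again, every belief and visit has a unique interior switching level.

## 6. Conclusion

With fixed extreme models and monotone learning, the effect of conservatism on treatment can be certified without solving the APOMDP. The certificate covers strict changes of dose, orders whole courses of treatment, and yields a sharp threshold when survival is independent of state and dose.

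The results have limitations. (1) For a given multi-period instance, Condition 3 is sufficient but need not be necessary, because the bounds may include continuation values that never occur. (2) The hidden states must be totally ordered. (3) The conditions generally exclude a drug that improves the hidden state and is most valuable to the sickest patients. The example in Proposition 2(ii) shows that the conclusion can then fail. (4) We have not tested the conditions on the clinical data of Boloori et al. (2018). Partially ordered states and belief-dependent extreme models are natural next steps.

## Appendix A. Proofs

We use three facts from Topkis (1998, Chapter 2). A function on a finite product of chains is supermodular if it has increasing differences in every pair of coordinates. Maximizing such a function over some coordinates leaves it supermodular in the others. Its sets of maximizers are ordered as in (8).

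The *mixed difference* of $f$ on $[x,x']\times[y,y']$ is $f(x',y')-f(x,y')-f(x',y)+f(x,y)$.

**Lemma 1 (Monotone Maximizers Preserve Complementarity).** *Let $T$ be a finite partially ordered set. For $\tau\in T$, let $f_\tau$ be a polynomial with $\partial_x\partial_yf_\tau\ge\kappa$ on $[0,1]^2$, and put $f=\max_\tau f_\tau$. Suppose a nondecreasing map $\tau^*:[0,1]^2\to T$ attains this maximum at every point. Then the mixed difference of $f$ on $[0,1]^2$ is at least $\kappa$.*

*Proof.* Subtracting $\kappa xy$, we may assume $\kappa=0$. We show that every closed rectangle $[x,x']\times[y,y']$ has a nonnegative mixed difference, by induction on the number of values that $\tau^*$ takes on it.

On the bottom edge, each value of $\tau^*$ is taken on an interval. Mixed differences add when a rectangle is cut, and $f$ is continuous. We may therefore cut vertically, shrink the pieces slightly, and assume that $\tau^*$ has a single value $\tau$ on the whole bottom edge.

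Let $y^*=\sup\{t\in[y,y']:\tau^*(x,t)=\tau\}$. By continuity, $f(x,y^*)=f_\tau(x,y^*)$. Hence

$$f(x',y^*)-f(x,y^*)\ge f_\tau(x',y^*)-f_\tau(x,y^*)\ge f_\tau(x',y)-f_\tau(x,y)=f(x',y)-f(x,y).$$

This proves the claim if $y^*=y'$, which includes the case of a single value.

Otherwise, take $t\in(y^*,y']$. On $[x,x']\times[t,y']$, every value of $\tau^*$ is at least $\tau^*(x,t)$, which strictly exceeds $\tau$. So $\tau$ does not occur there, and the induction hypothesis applies. Let $t\downarrow y^*$ and add the two mixed differences. ∎

**Proof of Theorem 1.** We prove the theorem by backward induction, together with the following statement.

**(H$_n$)** For all $\mu<\hat\mu$, the function

$$\varphi_n(b)=\frac{V_n(b,\hat\mu)-V_n(b,\mu)}{\hat\mu-\mu}-bc_n$$

is nondecreasing in the belief $b$ and takes its values in $I_n$.

Statement (H$_N$) is trivial. Fix $n<N$. Assume (H$_{n+1}$), and assume the theorem for all later decision periods.

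*Step 1: Optimal plans are monotone.* Fix $\mu$. There is one plan for period $N$, and its value vector is $R$. A plan $\tau$ for period $k<N$ consists of an action $a$ and a period-$(k+1)$ plan $\tau_{a',z,o}$ for every $(a',z,o)\in A\times\{0,1\}\times O$. Continuations are thus specified also after actions $a'\ne a$. Order plans coordinatewise, and define

$$v^\tau=(1-\mu)F_k^{\psi^0}(\cdot,a,0)+\mu F_k^{\psi^1}(\cdot,a,1),\qquad\psi^z_o=v^{\tau_{a,z,o}}.$$

Backward induction using (3) and (4) gives $\ell_k\le v^\tau\le u_k$ and $V_k(b,\mu)=\max_\tau bv^\tau$.

For $n<k<N$, this maximum is attained by the plan $\tau_k(b)$ whose action is the greatest element of $A_k^*(b,\mu)$ and whose continuations are $\tau_{k+1}(B(b,a',z,o))$. Its action is nondecreasing in $b$ by the induction hypothesis. Each posterior is nondecreasing in $b$ by Condition 2(i). Backward induction on $k$ now shows that $b\mapsto\tau_{n+1}(b)$ is nondecreasing.

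*Step 2: It suffices to consider fixed continuations.* Define $J_n$ at fractional $(a,z)$ by (1). Then

$$J_n(b,a,z,\mu)=\max_{(\tau_o)_{o\in O}}bF_n^\psi(\cdot,a,z),\qquad\psi_o=v^{\tau_o}.\tag{12}$$

All these arrays belong to $\Psi_n$. One maximizer is $\tau_o=\tau_{n+1}(B(b,a,z,o))$.

Let two of the following variables move: the belief, along a segment from $b$ to some $\hat b\succeq b$; any of the doses, between adjacent levels; and, if the cloud is aligned, $z$ from 0 to 1. Keep the remaining coordinates of $(a,z)$ at integer values.

On the resulting square, each $bF_n^\psi$ is affine in each variable separately, so its cross derivative is constant and equals its mixed difference. The maximizer is nondecreasing on the square, by Step 1 and the monotonicity of $B$. Lemma 1 gives

$$\text{mixed difference of }J_n\ \ge\ \min_{\psi\in\Psi_n}\big(\text{mixed difference of }bF_n^\psi\big).\tag{13}$$

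By Condition 3(i) and stochastic dominance, the right side is nonnegative for the pairs $(b,a_i)$ and $(a_j,a_i)$. By (3), $\Delta_iU_n$ is therefore nondecreasing in $b$ and in $a_j$ for $j\ne i$.

*Step 3: Sensitivity to $\mu$.* Fix $\mu<\hat\mu$ and put

$$Z(b,a)=\frac{U_n(b,a,\hat\mu)-U_n(b,a,\mu)}{\hat\mu-\mu}.$$

Equations (1) and (3) give

$$Z=W+\beta\big[(1-\hat\mu)G_0+\hat\mu G_1\big],\tag{14}$$

where

$$W(b,a)=J_n(b,a,1,\mu)-J_n(b,a,0,\mu),\qquad G_z(b,a)=bP^{a,z}\big(c_{n+1}+\theta_z(b,a)\mathbf 1\big).$$

Here $\theta_z(b,a)$ is the expectation of $\varphi_{n+1}(B(b,a,z,o))$ given survival. By (H$_{n+1}$) and Condition 2, it lies in $I_{n+1}$ and is nondecreasing in $(b,a)$.

Consider a move from $(b,a)$ to $(\hat b,\hat a)$ in which either $b\preceq\hat b$ and $\hat a=a$, or $\hat b=b$ and $\hat a=a^{+i}$. Write $Df=f(\hat b,\hat a)-f(b,a)$. A function of $(s,a)$ is regarded as a function of $(b,a)$ by averaging over $s$.

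We claim that $DW\ge DE$ for some $E\in\mathcal E_n$. For an aligned cloud, this is (13) with $z$ as one of the two variables. Otherwise, take $\psi^1$ optimal in (12) at $(b,a,1)$ and $\psi^0$ optimal at $(\hat b,\hat a,0)$. Then $DJ_n\ge DF_n^{\psi^1}$ at $z=1$ and $DJ_n\le DF_n^{\psi^0}$ at $z=0$, which proves the claim.

Next, replacing $\theta_z(\hat b,\hat a)$ by $\theta_z(b,a)$ can only lower $G_z(\hat b,\hat a)$. So (14) bounds $DZ$ below by a convex combination of two terms $DC$ with $C\in\mathcal C_n$. Thus

$$DZ\ge\min_{C\in\mathcal C_n}DC.\tag{15}$$

We also need bounds on the level of $Z$. The quantity $bF_n^\psi(\cdot,a,1)-bF_n^\psi(\cdot,a,0)$ is at most $W(b,a)$ when $\psi$ is optimal at $(b,a,0)$. It is at least $W(b,a)$ when $\psi$ is optimal at $(b,a,1)$. By (14), $Z(b,a)$ lies between $\min_CbC(\cdot,a)$ and $\max_CbC(\cdot,a)$. Then (6) yields

$$Z(b,a)-bc_n\in I_n.\tag{16}$$

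*Step 4: Closing the induction.* For a move in a dose, (15) gives $\Delta_iZ\ge\gamma_n\ge0$. Together with Step 2, this proves (7). For a move in the belief, (15) and (6) give

$$Z(\hat b,a)-Z(b,a)\ge(\hat b-b)c_n.$$

Put $(b^0,b^1)=(b,\hat b)$ and $(\mu^0,\mu^1)=(\mu,\hat\mu)$. We have shown that

$$(t,a,k)\longmapsto U_n(b^t,a,\mu^k)-\mu^kb^tc_n$$

has increasing differences in every pair of coordinates of $\{0,1\}\times A\times\{0,1\}$. It is therefore supermodular. The subtracted term does not involve $a$, so (8) follows. When $\mu=\hat\mu$, Step 2 alone gives (7) and (8).

The maximum of this function over $a$ is supermodular in $(t,k)$, which says that $\varphi_n(b)\le\varphi_n(\hat b)$. Finally, the difference quotient of $V_n(b,\cdot)$ lies between $\min_aZ(b,a)$ and $\max_aZ(b,a)$. So (16) gives $\varphi_n(b)\in I_n$, and (H$_n$) holds. ∎

**Proof of Corollary 1.** Suppose $b_n\preceq\hat b_n$, as is true initially. Theorem 1 gives $a_n\le\hat a_n$. Draw the two survival events independently. If both patients survive, Condition 2(ii) lets us couple the test results so that $o\le\hat o$. Condition 2(i) then gives $b_{n+1}\preceq\hat b_{n+1}$. ∎

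**Proof of Proposition 1.** (i) Suppose inductively that $V_{n+1}(\cdot,\lambda)$ is a maximum of finitely many linear forms with coefficient vectors between $\ell_{n+1}$ and $u_{n+1}$. Then $J_n$ is the maximum of $bF_n^\psi(\cdot,a,m)$ over a finite subset of $\Psi_n$ that does not depend on $m$. In case (a), it follows that $\underline m$ minimizes $J_n$ and $\overline m$ maximizes it.

In case (b), we use the argument of Blackwell (1953). If $\tilde Q=QW$, then $b\tilde K_{\tilde o}=\sum_oW(o,\tilde o)\,bK_o$. Sublinearity of $V_{n+1}$ gives

$$\sum_{\tilde o}V_{n+1}(b\tilde K_{\tilde o},\lambda)\le\sum_oV_{n+1}(bK_o,\lambda),$$

and the same conclusion follows. In both cases, (2) and (4) show that $V_n$ has the form required to continue the induction.

(ii) Let $\pi$ be a probability distribution on points $y$ that share a nonmaximal $j$th coordinate. Summing (9) against $\pi(y)\pi(\hat y)$ gives

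$$\sum_y\pi(y)p(y)\ \preceq\ \sum_y\pi(y)p(y^{+j}).$$

Take $j$ to be the state. Then consecutive rows of every interpolated $P^{a,z}$ are ordered, so this matrix is $TP_2$ and $bP^{a,z}$ is nondecreasing in $b$.

Now take $j$ to be a dose or $z$. Then $bP^{a,z}$ is ordered at the two ends of each unit segment of a cell in direction $j$. It is affine on that segment, and hence nondecreasing along it.

Multiplying coordinatewise by a positive column of $Q$ preserves the order, so $B$ is nondecreasing in $(b,a,z)$. Since $Q$ is $TP_2$, $B$ is nondecreasing in $o$, and $bP^{a,z}Q$ is nondecreasing in $(b,a)$. The last fact implies Condition 2(ii).

(iii) Given the discrete indices, every extremum over $(\psi^0,\psi^1,\theta)$ is that of an affine function on a box. It is found from the signs of the coefficients. There are polynomially many such extrema, and polynomially many inequalities in (4) and (9). ∎

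**Proof of Theorem 2.** Let $t_N=0$ and $t_n=w+\beta\rho t_{n+1}$. Then $t_n$ is nonincreasing in $n$, and the right side of (11) equals $\beta\delta t_2$.

(i) Take $c_n(s)=-t_ns$. Survival does not depend on $(s,a)$, so each $C\in\mathcal C_n$ equals $E-\beta t_{n+1}M(\cdot,\cdot,z)$ plus a constant. By (10),

$$C(s+1,a)-C(s,a)\ge-w-\beta\rho t_{n+1}=-t_n.$$

So (6) holds for a large enough interval $I_n$. Also,

$$\Delta_iC\ge\gamma-\beta\delta t_{n+1}\ge\gamma-\beta\delta t_2\ge0.$$

Condition 3(ii) holds, and Theorem 1 applies.

(ii) Take $d=2$, $A=\{0,1\}$, two models, $R=0$, and a common positive $TP_2$ test. Choose $\sigma\in(\rho+\delta,1)$ and let $\kappa=(\beta\delta t_2-\gamma)/2>0$. Set

$$P^{a,z}(s,2)=\rho(s-1)+\delta a,\qquad P^{a,z}(s,1)=\sigma-P^{a,z}(s,2),$$

$$r_n(s,a,z)=\kappa a-z\big[\gamma(1-a)+w(s-1)\big].$$

The models differ only in their rewards, so model 1 is always worst, and we use Labeling I. The predicted probability of state 2 given survival is $(\rho b_2+\delta a)/\sigma$. Hence Condition 2 holds and the cloud is aligned. The gain $\Delta F_n^\psi$ does not depend on $s$, and (10) holds with equality.

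Backward induction shows that $V_n(b,\mu)=g_n(\mu)-\mu t_nb_2$ for some function $g_n$. Therefore

$$\Delta U_1=\kappa+\mu(\gamma-\beta\delta t_2)=\kappa(1-2\mu).$$

Dose 1 is uniquely optimal for $\mu<1/2$, and dose 0 is uniquely optimal for $\mu>1/2$. ∎

**Proof of Proposition 2.** (i) With a common test, $F_n^\psi=r_n+\beta Pv$, where $v_s=\sum_oq(o|s)\psi_o(s)$ and $\ell_{n+1}\le v\le u_{n+1}$. Take $\psi$, $z$ and $\theta$ from a violated inequality, with $\theta$ arbitrary if it does not appear. Under the stated continuation, $U_n(e_s,a,\mu)$ equals $F_n^\psi(s,a,z)$ at $\mu=z$. Its derivative in $\mu$ at that point is the corresponding $C(s,a)$. Thus some $\Delta_iU_n$ strictly decreases in the state, in $\mu$, or in another dose $a_j$.

In the first two cases, use large costs to exclude every regimen except $a$ and $a^{+i}$ at the two points being compared. Set the cost difference between these regimens strictly between the two values of $\Delta_iU_n$. Then $a^{+i}$ is uniquely optimal at the lower point and $a$ at the higher one, contrary to (8).

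In the third case, exclude all regimens except $a$, $a^{+i}$, $a^{+j}$ and $a^{+i}\vee a^{+j}$. Choose the two marginal costs so that $a^{+i}$ and $a^{+j}$ have equal values, and so do the other two regimens. The mixed difference is negative, so only $a^{+i}$ and $a^{+j}$ are optimal. Their join is not optimal, contrary to (8).

For $n=N-1$, the stated continuation is $bR$. Dose costs do not affect Conditions 1–3 in that period, so sufficiency follows from Theorem 1.

(ii) Let $N=3$, $\beta=1$, $d=2$, $A=\{0,1\}$, $R=0$ and $0<\varepsilon<1/2$. There is no absorption, and the test has a single outcome. In period 1, the next state is 2 with probability $\tfrac12+\varepsilon(1-2a)$, whatever the state and model. In period 2 the state does not move. The rewards are

$$r_1(s,a,z)=\frac a4-\frac{z(1-a)}2,\qquad r_2(s,a,z)=a\Big(\frac{2s-3}{4\varepsilon}-\frac12\Big)-z(1-a).$$

Model 1 is always worst. The posterior does not depend on $z$, so Condition 2 and alignment hold apart from monotonicity in $a$. Condition 3 holds with $c_2=0$, $I_2=[-1,0]$, $\gamma_2=1$ and $\gamma_1=1/2$. However,

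$$V_2(b,\lambda)=-\lambda+\max\Big\{0,\ \frac{2b_2-1}{4\varepsilon}+\lambda-\frac12\Big\}.$$

This equals $0$ after first dose 0 and $-\lambda$ after first dose 1. Hence $\Delta U_1=\tfrac14-\tfrac\lambda2$, and the optimal first dose strictly decreases as $\lambda$ crosses $1/2$. ∎
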